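# ON THE CRITICAL CONDITION NUMBER IN INTEGER STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. NOTATION AND STANDING ASSUMPTIONS

Let $M:\mathbb Z^p\to\mathbb R^p$ be an unknown function, and let $|\cdot|$ be the Euclidean norm. A *procedure* chooses integer points $X_1,X_2,\dots$, using its earlier observations and possibly randomization, and observes $M(X_n)+e_n(X_n)$. The random functions $e_n$ are independent, and for some $\sigma>0$,
$$E\exp(v^Te_n(x))\le \exp(\sigma^2|v|^2/2),\qquad v\in\mathbb R^p,\ x\in\mathbb Z^p .$$
Observations are called *exact* if $e_n=0$. The task, posed by Dupač and Herkenrath [6], is to approximate the zero $\theta\in\mathbb R^p$ of $M$ by an integer point.

Two constants $0<\mu<L$ are known. Put $K=(L+\mu)/2$ and $\rho=(L-\mu)/(L+\mu)$. Our upper bounds use only the first of the following assumptions. Our lower bounds hold even under the second.

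**Assumption A.** For all $x\in\mathbb Z^p$,
$$|M(x)-K(x-\theta)|\le \rho K|x-\theta|. \tag{1}$$

**Assumption B.** $M$ is the restriction of the gradient of a differentiable $f:\mathbb R^p\to\mathbb R$ minimized at $\theta$, and both $f-\mu|x|^2/2$ and $L|x|^2/2-f$ are convex.

B implies A; see [9, Theorem 2.1.12]. Assumption A also covers $M(x)=F(x-\theta)+H(x)$, where $F$ is symmetric, $|H(x)|\le h|x-\theta|$, and the eigenvalues of $F$ lie in $[\mu+h,L-h]$. It implies
$$M(x)^T(x-\theta)\ge\mu|x-\theta|^2,\qquad |M(x)|\le L|x-\theta|. \tag{2}$$

Write
$$\Lambda=\frac L\mu,\qquad k=\frac{\Lambda-1}{2\sqrt\Lambda},\qquad \Lambda_0=(1+\sqrt2)^2,\qquad D=\operatorname{dist}(\theta,\mathbb Z^p).$$
Then $\rho^2=k^2/(1+k^2)$, and $k<1$ if and only if $\Lambda<\Lambda_0$. In that case put
$$\Gamma=\frac{\sqrt{1+k^2}}{1-k}=\frac{\Lambda+1}{1+2\sqrt\Lambda-\Lambda}.$$

We show that $\Lambda_0$ is the exact point at which the problem passes from easy to exponentially hard in the dimension.

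- If $\Lambda<\Lambda_0$, a Robbins–Monro procedure finds an integer point whose mean square distance from $\theta$ is at most $\Gamma^2D^2+O(p/n)$. If $\theta\in\mathbb Z^p$, it identifies $\theta$ with an error exponent bounded below independently of $p$.
- Any factor smaller than $\Gamma$ requires exponentially many observations in $p$. For $\Lambda\ge\Lambda_0$ the same is true of every constant factor.
- If $\Lambda>\Lambda_0$, even a zero known to lie in $\{0,1\}^p$ requires exponentially many exact observations. We determine the order of the exponent for every $\Lambda$.

## 2. EARLIER PROCEDURES

**Interpolation.** In [6] the Robbins–Monro procedure is applied to the multilinear interpolation of $M$, and its limit is located under conditions on the nonlinear part of $M$. The number $\Lambda_0$ appears there as the sharp bound on the eigenvalue ratio under which, for $p=2$, a quadratic form has its integer minimum next to its real one. The authors conjecture the same for every $p$. That conjecture is a different statement from ours and is not addressed here. Their matrix condition and ours both say that a gradient deviates from the direction $x-\theta$ by less than $45^\circ$: our $k$ is the tangent of the largest angle allowed by (1).

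**Rounding after every step.** Suppose $\theta\in\mathbb Z^p$ and observations are exact. Replacing $x$ by the integer point nearest to $x-M(x)/K$ multiplies the error by at most $2\rho$. This is the usual estimate for projection on a nonconvex set [10], and it gives convergence for $\Lambda<3$. For stochastic rounding, hitting times exponential in $p$ have been proved on certain random quadratic problems [14]. These results concern particular procedures.

**Keeping a real state.** In the training of quantized networks, a real vector is updated by gradients taken at its rounded value [4]. The guarantees of Li et al. [8] leave an error floor that grows with the dimension. Yin et al. [13] add a pull toward the rounded value and prove a descent property. Our recursion (3) has the same form as theirs. What is new is the choice of the constant $b$, the resulting bounds, and their optimality among all procedures.

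**Cutting planes.** With exact observations, integer centerpoints find an integer zero in $2^p$ times a polynomial number of steps, whatever $\Lambda$ is [1]. Order $2^p$ is necessary for general convex problems with integer variables [2]. These bounds do not show how the cost depends on a fixed condition number.

## 3. AN EXTRAPOLATED ROBBINS–MONRO PROCEDURE

Two auxiliary lemmas on integer points are collected in Section 6.

Put $\gamma=1-k$ if $k<1$, and $\gamma=1$ otherwise. Put
$$b=\frac12\Big(\frac1\mu+\frac1L\Big),\qquad n_0=\Big\lceil\frac{16(1+k^2)}{\gamma^2}\Big\rceil,\qquad a_n=\frac4{\gamma(n+n_0)} .$$
Choose $Y_0\in\mathbb R^p$. For $n\ge1$, let $X_n$ be an integer point nearest to $Y_{n-1}$, and set
$$Y_n=Y_{n-1}-a_n\big\{Y_{n-1}-X_n+b\,(M(X_n)+e_n(X_n))\big\}. \tag{3}$$
Thus the observation at $X_n$ is extrapolated to $Y_{n-1}$, with slope equal to the harmonic mean of $\mu$ and $L$. Each step takes one observation and stores one vector.

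If $k<1$, define $\theta_n\in\mathbb Z^p$ by the following rule $\mathcal R$. A coordinate of $Y_n$ with fractional part $y$ is rounded up with probability
$$\min\Big\{1,\max\Big\{0,\tfrac12+\big(1+\tfrac1k\big)\big(y-\tfrac12\big)\Big\}\Big\},$$
and is rounded down otherwise.

Let $r=k\min\{\sqrt p/2,\ D/(1-k)\}$ if $k<1$, and $r=k\sqrt p/2$ otherwise. Let
$$\varepsilon_n=\Big(\frac{n_0}{n+n_0}\Big)^2|Y_0-\theta|^2+\frac{16p\,(b^2\sigma^2+k^4/2)}{\gamma^2(n+n_0)} .$$

**Theorem 1.** Under A, we have $E|Y_n-\theta|^2\le r^2+\varepsilon_n$. If moreover $\Lambda<\Lambda_0$, then
$$E|\theta_n-\theta|^2\le\Gamma^2D^2+(1+1/k)\,\varepsilon_n .$$

**Theorem 2.** Assume A, $\Lambda<\Lambda_0$ and $\theta\in\mathbb Z^p$.

(i) With $c=(1-k)^2/(32b^2\sigma^2)$,
$$P(X_{n+1}\ne\theta)\le(1+n/n_0)^{p/2}\exp\big(cn_0|Y_0-\theta|^2-cn/4\big).$$
In particular, $P(X_n=\theta\text{ eventually})=1$.

(ii) If the observations are exact and the constant step $(1-k^2)/(1+k^2)$ is used in (3), then
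$$|Y_n-\theta|\le\Big(\frac{2k}{1+k^2}\Big)^n|Y_0-\theta| .$$

Both theorems rest on one inequality.

**Lemma 1.** Let (1) hold at $x$, and let $y\in\mathbb R^p$. Put $u=y-\theta$, $d=y-x$ and $h=d+bM(x)$. For $0<a<1/(1+k^2)$,
$$|u-ah|^2\le(1-a)|u|^2+ak^2|d|^2+\frac{a^2k^4|d|^2}{1-a(1+k^2)}. \tag{4}$$

*Proof of Lemma 1.* Put $v=x-\theta$ and $m=bM(x)$. Square (1) and divide by $\mu L$. Since $b=K/(\mu L)$ and $b^2\mu L=1+k^2$, we get
$$2m^Tv-|v|^2\ge|m|^2/(1+k^2).$$
As $u=v+d$, it follows that
$$2h^Tu-|u|^2+k^2|d|^2=2m^Tv-|v|^2+2m^Td+(1+k^2)|d|^2\ge\frac{|g|^2}{1+k^2},$$
where $g=m+(1+k^2)d=h+k^2d$. With $\lambda=a(1+k^2)$, we also have
$$|h|^2\le |g|^2/\lambda+k^4|d|^2/(1-\lambda).$$
Insert both estimates in $|u-ah|^2=|u|^2-2ah^Tu+a^2|h|^2$. The terms in $g$ cancel, and (4) remains. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $y=Y_{n-1}$, $x=X_n$ and $a=a_n$. We have $a_n\le\gamma/(4(1+k^2))$, so the last term of (4) is at most $2a_n^2k^4|d|^2$. Since $X_n$ is a nearest integer point,
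$$|d|\le\sqrt p/2,\qquad |d|\le|u|+D .$$

If $r=k\sqrt p/2$, the first bound gives $k^2|d|^2\le r^2$. If $r=kD/(1-k)$, the second gives
$$k^2|d|^2\le k|u|^2+\frac{k^2D^2}{1-k}=k|u|^2+(1-k)r^2 .$$
The errors have mean zero and $E|e_n(x)|^2\le p\sigma^2$. Put $t=n+n_0$, $S=p(b^2\sigma^2+k^4/2)$ and $W_n=(E|Y_n-\theta|^2-r^2)_+$. In both cases,
$$W_n\le(1-\gamma a_n)W_{n-1}+a_n^2S\le\Big(1-\frac2t\Big)W_{n-1}+\frac{16S}{\gamma^2t^2}.$$
Multiplying by $t(t-1)$ and summing gives
$$t(t-1)W_n\le n_0(n_0-1)W_0+16nS/\gamma^2 .$$
Hence $W_n\le\varepsilon_n$.

Now let $k<1$. Lemma 3 of Section 6, summed over the coordinates, gives
$$E|\theta_n-\theta|^2\le\Big(1+\frac1k\Big)E|Y_n-\theta|^2+\frac{D^2}{1-k}.$$
The second assertion follows from $r\le kD/(1-k)$ and the identity
$$\Big(1+\frac1k\Big)\frac{k^2}{(1-k)^2}+\frac1{1-k}=\Gamma^2 .\qquad∎$$

*Proof of Theorem 2.* Now $|d|\le|u|$. For $a=(1-k^2)/(1+k^2)$, the right side of (4) is at most $4k^2|u|^2/(1+k^2)^2$. This proves (ii).

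For the steps $a_n$, with $t=n+n_0$, inequality (4) gives
$$|u-a_nh|^2\le(1-\gamma a_n/2)|u|^2=(1-2/t)|u|^2 .$$
Write $\exp(\lambda|z|^2)=E\exp(\sqrt{2\lambda}\,G^Tz)$ with $G$ standard normal, and integrate first over the error. For fixed $v$, $x$ and $\kappa=2\lambda a_n^2b^2\sigma^2<1$, this yields
$$E\exp\big(\lambda|v-a_nbe_n(x)|^2\big)\le(1-\kappa)^{-p/2}\exp\big(\lambda|v|^2/(1-\kappa)\big).$$
Take $\lambda=ct$, so that $\kappa=1/t$. Since $t(t-2)/(t-1)\le t-1$,
$$E\exp\big(ct|Y_n-\theta|^2\big)\le\Big(\frac t{t-1}\Big)^{p/2}E\exp\big(c(t-1)|Y_{n-1}-\theta|^2\big).$$
Iterate, and note that $X_{n+1}\ne\theta$ forces $|Y_n-\theta|\ge\frac12$. Markov's inequality gives the bound in (i), and the Borel–Cantelli lemma gives the last assertion. ∎

**Remark 1.** Let $\theta^*$ minimize $|M|$ over $\mathbb Z^p$; this is the target considered in [6]. By (2), $|M(\theta^*)|\ge\mu D$. Hence for $\Lambda<\Lambda_0$,
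$$\limsup_n\,(E|M(\theta_n)|^2)^{1/2}\le\Lambda\Gamma\,|M(\theta^*)|$$
in every dimension.

**Remark 2.** The proof of Theorem 2 (ii) uses only that $X_n$ is at least as close to $Y_{n-1}$ as $\theta$ is. It therefore holds with $\mathbb Z^p$ replaced by any closed set containing $\theta$ on which (1) holds.

## 4. LIMITS OF ALL PROCEDURES

Put $x^0=(\frac12,\dots,\frac12)^T$ and $\omega=(1-k^{-2})_+$. Thus $\omega>0$ exactly when $\Lambda>\Lambda_0$.

**Theorem 3.** Let $\Lambda>1$ and $0<\eta<1$, and put
$$\alpha=\frac k2\sqrt{1-\eta},\qquad\beta=\frac{\eta^2}{32(1-\eta)(1+k^2)} .$$
There are functions $f_s$, $s\in\{-1,1\}^p$, satisfying B with $\theta=x^0+\alpha s$ and having the following property. Let $s$ be uniformly distributed, and let a procedure make $n$ exact observations of both $f_s$ and $\nabla f_s$ at integer points.

(i) Every integer estimate $\theta_n$ satisfies
$$|\theta_n-\theta|^2\ge(1-\eta)(1+k^2)\,p/4$$
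with probability at least $1-2(n+1)e^{-\beta p}$.

(ii) Every real estimate $Y$ satisfies $|Y-\theta|\ge(1-\eta)k\sqrt p/2$ with probability at least $1-2ne^{-\beta p}-2e^{-\eta p/2}$.

Part (ii) shows that the radius $k\sqrt p/2$ in Theorem 1 cannot be reduced by a constant factor with subexponentially many observations. Part (i) does the same for $\Gamma$.

**Corollary.** Let $\Gamma'<\Gamma$ if $\Lambda<\Lambda_0$, and let $\Gamma'$ be arbitrary if $\Lambda\ge\Lambda_0$. There is $\beta'>0$ such that the following holds for all large $p$. For every procedure with at most $e^{\beta'p}$ exact observations, some $M$ satisfying B with $\theta\in[0,1]^p$ has
$$P(|\theta_n-\theta|>\Gamma'D)\ge\tfrac12 .$$

The next theorem is the counterpart of Theorem 2 (i). Above $\Lambda_0$, the best error exponent is exponentially small in $p$.

**Theorem 4.** Let $\Lambda>\Lambda_0$, and let the errors be $N(0,\sigma^2I)$. For every procedure and every $n$, some $M$ satisfying B with $\theta\in\{0,1\}^p$ has
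$$P(\theta_n\ne\theta)\ge\frac14\exp\Big(-n\,\frac{18L^2p}{\omega^2\sigma^2}\,e^{-\omega^2p/64}\Big).$$

Hiding a random direction behind a radial function is a known device in oracle lower bounds; see, for example, [11]. The following lemma does so with no loss in the condition number. It is an explicit instance of smooth convex interpolation, for which see [12].

**Lemma 2.** Let $u\in\mathbb R^p$, and let
$$E_u=\Big\{z\in\mathbb R^p:\ |u^Tz|\le\frac\rho4\Big(|z|^2-\frac{|u|^2}{k^2}\Big)\Big\}.$$
There is a differentiable $f$ such that $f-(1-\rho)|x|^2/2$ and $(1+\rho)|x|^2/2-f$ are convex, $\nabla f(u)=0$, and
$$f(z)=|z|^2/2,\qquad\nabla f(z)=z\qquad\text{for all }z\in E_u .$$

*Proof of Lemma 2.* Define affine functions
$$\ell(w)=\frac{\rho|u|^2}{4k^2}-(1-\rho)u^Tw,\qquad \ell_z(w)=\rho z^Tw-\frac{\rho|z|^2}4 .$$
Let $\varphi=\max\{\ell,\sup_{z\in E_u}\ell_z\}$. We have $\ell_z(w)\le\rho|w|^2$, with equality at $w=z/2$. So $\varphi$ is finite and convex.

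For $z\in E_u$, the definition of $E_u$ gives $\ell(z/2)\le\rho|z|^2/4$. Hence
$$\varphi(z/2)=\rho|z|^2/4,\qquad \rho z\in\partial\varphi(z/2).$$
At $w_0=(1+\rho)u/(2\rho)$, using $1-\rho^2=\rho^2/k^2$, we find for every $z\in E_u$ that
$$\ell(w_0)=-\frac{\rho|u|^2}{4k^2}\ge\frac{1+\rho}2u^Tz-\frac{\rho|z|^2}4=\ell_z(w_0).$$
Hence $-(1-\rho)u\in\partial\varphi(w_0)$.

Consider the Moreau envelope $\Phi(x)=\min_w\{\varphi(w)+\rho|x-w|^2\}$. It is convex and differentiable. The function $\rho|x|^2-\Phi$ is convex as well, being a supremum of affine functions. Whenever $2\rho(x-w)\in\partial\varphi(w)$, the minimum is attained at $w$ and $\nabla\Phi(x)=2\rho(x-w)$.

Apply this to the pairs $(x,w)=(z,z/2)$ and $(u,w_0)$. We obtain
$$\Phi(z)=\rho|z|^2/2,\qquad\nabla\Phi(z)=\rho z,\qquad\nabla\Phi(u)=-(1-\rho)u .$$
The function $f=(1-\rho)|x|^2/2+\Phi$ has all the required properties. ∎

*Proof of Theorem 3.* Put $u=\alpha s$ and $f_s(x)=Kf(x-x^0)$, with $f$ from Lemma 2. Then B holds. Let $f_0(x)=K|x-x^0|^2/2$.

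For $x\in\mathbb Z^p$, the vector $z=x-x^0$ has $|z|^2\ge p/4$. Therefore $|u|^2/k^2\le(1-\eta)|z|^2$. Call $x$ *blind* if
$$|u^Tz|\le\rho\eta|z|^2/4 .$$
At a blind point $z\in E_u$, so $f_s$ and $f_0$ have the same value and the same gradient there. By Hoeffding's inequality, for each fixed $x\in\mathbb Z^p$,
$$P(x\text{ is not blind})\le2\exp\Big(-\frac{\rho^2\eta^2|z|^2}{32\alpha^2}\Big)\le2e^{-\beta p}. \tag{5}$$

Fix the randomization of the procedure and run it on $f_0$. Its observation points and its estimate do not depend on $s$. If all the observation points are blind, the run on $f_s$ is identical.

In case (i), suppose the estimate $x^0+z$ is blind too. Then
$$|z-u|^2\ge(1-\eta/2)|z|^2+|u|^2\ge(1-\eta)(1+k^2)p/4 .$$
So (i) follows from (5).

In case (ii), write the estimate as $x^0+z$. By Hoeffding's inequality, $(u^Tz)^2\le\eta|u|^2|z|^2$ except with probability $2e^{-\eta p/2}$. On this event $|z-u|^2\ge(1-\eta)|u|^2=(1-\eta)^2k^2p/4$. ∎

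*Proof of the Corollary.* If $k\le1$, the functions of Theorem 3 have $D=(1-k\sqrt{1-\eta})\sqrt p/2$. Part (i) bounds $|\theta_n-\theta|/D$ below by
$$\frac{\sqrt{(1-\eta)(1+k^2)}}{1-k\sqrt{1-\eta}} .$$
As $\eta\to0$, this tends to $\Gamma$ for $k<1$ and to infinity for $k=1$.

If $k>1$, take $\eta=\omega$. Then
$$\alpha=\tfrac12,\qquad\theta\in\{0,1\}^p,\qquad D=0,\qquad\beta\ge\omega^2/64 . \tag{6}$$
In each case $\beta'=\beta/2$ will do. ∎

*Proof of Theorem 4.* Use the functions (6), for which $|u|=\sqrt p/2$. The map $z\mapsto\nabla f(z)-z$ is $\rho$-Lipschitz and equals $-u$ at $u$. A point that is not blind has $\rho|z|<4|u|/\omega$. At such a point,
$$|\nabla f_s-\nabla f_0|\le K(2|u|+\rho|z|)\le3L\sqrt p/\omega .$$

Let $P$ be the joint law of $s$ and the run on $f_s$. Let $Q$ be the joint law of $s$ and an independent run on $f_0$. The chain rule and (5) bound their Kullback–Leibler divergence by
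$$I(Q\|P)\le\frac n{2\sigma^2}\cdot\frac{9L^2p}{\omega^2}\cdot2e^{-\omega^2p/64}.$$
The event $A=\{\theta_n\ne x^0+s/2\}$ has $Q(A)\ge\frac12$. The assertion now follows from the standard inequality
$$I(Q\|P)\ge Q(A)\log(1/P(A))-\log2 .\qquad∎$$

Table 1 gives some values of the optimal factor.

| $\Lambda$ | 1.5 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $k$ | 0.204 | 0.354 | 0.577 | 0.750 | 0.894 |
| $\Gamma$ | 1.282 | 1.641 | 2.732 | 5.000 | 12.708 |

*Table 1*

**Remark 3.** Nonlinearity is essential in these bounds, since an affine $M$ is determined by $p+1$ exact observations. The hard functions are nevertheless as well conditioned as B prescribes, on the whole of $\mathbb R^p$.

## 5. THE COST AT AND ABOVE THE THRESHOLD

Let $R\ge\sqrt p$. Denote by $N$ the least number of exact observations with which some procedure finds $\theta$ with probability at least $9/10$ whenever A holds, $\theta\in\mathbb Z^p$ and $|\theta|\le R$. Only observations are counted here, not computation.

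**Theorem 5.** There is an absolute constant $C$ such that, for all $p$, $R\ge\sqrt p$ and $\Lambda>1$,
$$0.45\,e^{\omega^2p/64}-1\le N\le C\,p^2R^4\log(2R+1)\,e^{1200\,\omega^2p}.$$
The same bounds hold with B in place of A.

Thus, for $R$ polynomial in $p$, the cost is polynomial exactly when $\Lambda\le\Lambda_0+O(\sqrt{(\log p)/p})$. We do not determine the best constant multiplying $\omega^2p$.

*Proof.* The lower bound is trivial for $\omega=0$. Otherwise it follows from Theorem 3 (i) and (6).

For the upper bound, keep the set $\mathcal C$ of *candidates*. These are the integer points of norm at most $R$ that, in the role of $\theta$, satisfy (1) at all points observed so far. The set contains $\theta$ and initially has at most $(2R+1)^p$ elements. By (2), $M(x)=0$ if and only if $x=\theta$.

(a) Let $k^2>41/40$, so that $\omega>1/41$ and $2^p\le e^{1200\omega^2p}$. We use the integer centerpoint theorem of [1], a consequence of Doignon's theorem [5]. It gives $x\in\mathbb Z^p$ such that every closed halfspace containing $x$ contains at least $2^{-p}|\mathcal C|$ candidates.

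Observe at $x$. Unless $x=\theta$, every surviving candidate $\zeta$ has $M(x)^T(x-\zeta)>0$. So a fraction $2^{-p}$ is removed, and $\lceil2^pp\log(2R+1)\rceil$ steps suffice.

(b) Let $k^2\le41/40$, and put $\tau=\max\{4(k^2-1),\,1/(10\sqrt p)\}$. Then
$$\tau\le\tfrac1{10},\qquad k^2\le1+\tau/4,\qquad\tau^2p\le17\omega^2p+\tfrac1{100}.$$
Once $|\mathcal C|<4e^{\tau^2p}$, we test the candidates one by one. Until then we proceed as follows.

Let $\zeta$ be uniform on $\mathcal C$. Given $\zeta$, let $\xi\in\{-1,1\}^p$ have probabilities $2^{-p}q(\zeta,\xi)$, where
$$q(\zeta,\xi)=\prod_i\big(1+\tau\xi_i(-1)^{\zeta_i}\big).$$
Thus $\xi$ is a noisy reading of the parities of $\zeta$. For each $\zeta$, the mean of $q^2$ over uniform $\xi$ is $(1+\tau^2)^p\le e^{\tau^2p}$.

Let $y(\xi)=E(\zeta\mid\xi)$ and $V(\xi)=E(|\zeta-y(\xi)|^2\mid\xi)$. Let $x(\xi)$ be an integer point nearest to $y(\xi)$, and put $\delta(\xi)=|x(\xi)-y(\xi)|$. The procedure draws $\xi$ *uniformly* and observes at $x(\xi)$. In the next three estimates, however, expectations refer to the joint law of $(\zeta,\xi)$ defined above.

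First, apply Lemma 4 of Section 6 to $\zeta_i$, conditionally on all $\xi_j$ with $j\ne i$, and sum over $i$. This gives $E\delta^2\le(1-0.45\tau)EV$, and hence
$$E(V-k^2\delta^2)\ge\tau EV/5 . \tag{7}$$

Second, let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\xi$. Then
$$P(\zeta=\zeta')\le\frac{2^{-p}}{|\mathcal C|}\sum_\xi\max_{\zeta\in\mathcal C} q(\zeta,\xi)\le\Big(\frac{e^{\tau^2p}}{|\mathcal C|}\Big)^{1/2}\le\frac12 .$$
The middle inequality follows from $\max q\le(\sum_\zeta q^2)^{1/2}$ and Jensen's inequality. Since $\zeta$ and $\zeta'$ are integer points,
$$EV=\tfrac12E|\zeta-\zeta'|^2\ge\tfrac14 . \tag{8}$$

Third, write $x=x(\xi)$ and $z=x-M(x)/K$. The candidate $\zeta$ survives the observation at $x$ exactly when
$$T=|z-\zeta|^2-\rho^2|x-\zeta|^2\le0 .$$
We have $|z-\theta|\le|x-\theta|\le2.5R$, so $T\le25R^2$ always. On the other hand,
$$E(T\mid\xi)\ge V-\rho^2(V+\delta^2)=\frac{V-k^2\delta^2}{1+k^2}.$$
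Together with (7) and (8), this gives $P(T>0)\ge\tau/(1100R^2)$.

Now pass to independent uniform $\zeta$ and $\xi$. By the Cauchy–Schwarz inequality, the probability of $T>0$ under this law is at least
$$\varepsilon=\Big(\frac\tau{1100R^2}\Big)^2e^{-\tau^2p}.$$
So each step removes, in expectation, a fraction at least $\varepsilon$ of the candidates. After $\lceil\varepsilon^{-1}(p\log(2R+1)+\log10)\rceil$ steps, the final stage has been reached with probability at least $9/10$. Since $\tau^2\ge1/(100p)$, the upper bound follows. ∎

## 6. TWO INEQUALITIES ON INTEGER POINTS

**Lemma 3.** Let $0<k<1$, and let $X$ be obtained from $y\in\mathbb R$ by the rule $\mathcal R$. For every $\theta\in\mathbb R$, with $\delta=\operatorname{dist}(\theta,\mathbb Z)$,
$$E(X-\theta)^2\le\Big(1+\frac1k\Big)(y-\theta)^2+\frac{\delta^2}{1-k}.$$

**Lemma 4.** Let $\zeta$ take finitely many integer values, and let $0<\tau\le1/10$. Given $\zeta$, let $\xi=\pm1$ equal $(-1)^\zeta$ with probability $(1+\tau)/2$. Then
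$$E\operatorname{dist}\big(E(\zeta\mid\xi),\mathbb Z\big)^2\le(1-0.45\tau)\,E\operatorname{Var}(\zeta\mid\xi).$$

*Proof of Lemma 3.* We may assume $0\le y<1$. Put
$$\lambda=1+1/k,\qquad v=y-\tfrac12,\qquad\vartheta=\theta-\tfrac12,\qquad m=EX-\tfrac12 .$$
Thus $m$ is $\lambda v$ truncated to $[-\frac12,\frac12]$. Since $|\vartheta|+\delta\ge\frac12$, we have $\frac14\le\vartheta^2/k+\delta^2/(1-k)$. Therefore
$$E(X-\theta)^2=\tfrac14-2m\vartheta+\vartheta^2\le\lambda(v-\vartheta)^2-\lambda v^2+2(\lambda v-m)\vartheta+\frac{\delta^2}{1-k}.$$
This proves the assertion if $(\lambda v-m)\vartheta\le0$.

Otherwise, by symmetry, we may assume $X=1$ and $\theta>\frac12$. Then $|X-\theta|=\delta$ if $\theta\le\frac32$, and $|X-\theta|\le|y-\theta|$ if $\theta>\frac32$. The assertion holds in both cases. ∎

*Proof of Lemma 4.* Consider a law on $\mathbb Z$ with mean $m$ and variance $V$. Put $j=\lfloor m\rfloor$ and $\delta=\operatorname{dist}(m,\mathbb Z)$. Then
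$$V=\delta(1-\delta)+U,\qquad U=E(\zeta-j)(\zeta-j-1)\ge0 .$$
In particular $V-\delta^2\ge U\ge0$. Call the law *tight* if $V-\delta^2<\tau V$. A tight law has $\delta>(1-\tau)(1-\delta)$, and consequently
$$\tfrac12-\delta<0.27\tau,\qquad0.249<V<0.28,\qquad U<\tau V . \tag{9}$$

We claim that the two conditional laws $\nu_+$ and $\nu_-$ of $\zeta$, given $\xi=\pm1$, are not both tight. Suppose they are. Put $\chi=(-1)^\zeta$ and $\tau'=2\tau/(1+\tau^2)$. The density of $\nu_+$ with respect to $\nu_-$ is proportional to $1+\tau'\chi$. Hence
$$m_+-m_-=\frac{\tau'\operatorname{Cov}_-(\zeta,\chi)}{1+\tau'E_-\chi},$$
which gives
$$1.6\,\tau|\operatorname{Cov}_-(\zeta,\chi)|\le|m_+-m_-|\le2.5\,\tau\sqrt{V_-}<0.14 . \tag{10}$$
By (9), both means are then within $0.27\tau$ of the same half-integer. So $|m_+-m_-|<0.54\tau$.

To bound the covariance below, shift so that $0\le m_-<1$; this does not change its absolute value. Write $\chi=1-2\zeta+\psi$, where $\psi$ vanishes for $\zeta\in\{0,1\}$. For other values of $\zeta$, put $w=\max\{\zeta,1-\zeta\}\ge2$. Then
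$$|\zeta-m_-|\,|\psi|\le2w^2\le4w(w-1)=4\zeta(\zeta-1).$$
Therefore $|\operatorname{Cov}_-(\zeta,\chi)|\ge2V_--4U_->0.39$. Now (10) gives $|m_+-m_-|>0.62\tau$, a contradiction. The claim is proved.

Finally,
$$P(\xi=\pm1)V_\pm=\tfrac12\min_aE\big[(1\pm\tau\chi)(\zeta-a)^2\big].$$
These two numbers are within a factor $(1+\tau)/(1-\tau)$ of each other. So each is at least the fraction $(1-\tau)/2$ of their sum $EV$. The law that is not tight thus contributes at least $\tau(1-\tau)EV/2\ge0.45\tau EV$ to $E(V-\delta^2)$. The other contributes a nonnegative amount. ∎

### Summary

The gradient of a strongly convex smooth function on $\mathbb R^p$, with known curvature bounds of ratio $\Lambda$, is observed at integer points only, with sub-Gaussian errors. For $\Lambda<(1+\sqrt2)^2$, a Robbins–Monro procedure approximates the minimizer by an integer point whose root mean square distance is asymptotically within the factor $(\Lambda+1)/(1+2\sqrt\Lambda-\Lambda)$ of the smallest possible distance. Any smaller factor requires exponentially many observations in $p$. For $\Lambda>(1+\sqrt2)^2$, exponentially many are required even when the minimizer is an integer point and the observations are exact. For that exact problem, with the minimizer in a ball of polynomial radius, the number of observations is determined up to polynomial factors and an absolute constant in the exponent.
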